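\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\transp}{\mathsf{T}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of the log-concavity theorem behind\\ the tractable failure of basis pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The failure of basis pursuit on sign-consistent controllability matrices is revisited. Marmary and Grussler showed that the columns of such a matrix, expressed in the basis of its leading columns, have log-concave $\ell_1$-norms. This allows columns that basis pursuit never uses to be located by bisection. Here, their theorem is proved from Cramer's rule and one multiplication by the state matrix. The proof needs no eigenvalues, compound matrices or variation-bounding theory, and it includes vanishing minors and uncontrollable systems. It also gives log-concavity of every weighted $\ell_1$-norm, which explains a unimodality that was observed numerically for the Bernstein basis.
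\end{abstract}

\section{Introduction}
Many tasks in signal processing and control ask for a solution of an underdetermined linear system $Vu=y$, $V\in\R^{m\times n}$, with as few non-zero entries as possible. The usual convex substitute for this problem is basis pursuit \cite{chen},
\begin{equation}\label{eq:bp}\tag{BP}
\underset{u\in\R^n}{\text{minimize}}\quad \|u\|_{\ell_1}
\qquad\text{subject to}\quad Vu=y,
\end{equation}
whose success is well understood for random matrices \cite{candes,foucart}. In control, however, $V$ is dictated by the dynamics. Steering $x(t+1)=Ax(t)+bu(t)$ to the origin in $n$ steps leads, with the inputs listed in reverse order, to
\[
V=\begin{bmatrix}b&Ab&\cdots&A^{n-1}b\end{bmatrix},\qquad y=-A^nx(0).
\]

Marmary and Grussler \cite{mg} obtained deterministic failure guarantees in this setting. They expand each column of $V$ in the first $r=\rk(V)$ columns and observe that \eqref{eq:bp} never uses a column whose coefficients have $\ell_1$-norm less than one. Their central result \cite[Theorem~3]{mg} makes this test tractable: if the $r$-minors of the controllability matrix share a sign, then these norms are log-concave from column $r+1$ on, and so are the moduli of the individual coefficients.

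Their proof, the only one we know of, draws on several tools. Pe\~na's parametrization \cite{pena} turns sign consistency into total positivity. The variation-bounding characterization of sign consistency, applied to impulse responses, shows that the controllable eigenvalues are non-negative, which fixes the signs in the characteristic polynomial. Second compound matrices are then evaluated in companion form, once for the individual coefficients and once for their sum. A lemma on pseudoinverses extends the result to $r<m$.

In this note, we keep the signed coordinates $W_k$ of \cite{mg} and replace these steps by one observation. Subtract from $W_{k+1}$ the multiple $\rho W_k$ that cancels its first entry. By Cramer's rule, the difference is non-negative. On vectors with zero first entry, $A$ merely shifts the entries and reverses their signs. Hence
\[
W_{k+1}\ge\rho W_k\qquad\text{and}\qquad W_{k+2}\le\rho W_{k+1}.
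\]
Since the same $\rho$ serves all entries, their log-concavity and that of their sum follow together.

For Vandermonde matrices, the entries of $W_k$ are Schur polynomials of hook shape. The log-concavity of each entry is then also a consequence of the Schur positivity results of Lam, Postnikov and Pylyavskyy \cite{lpp}; see also \cite[Theorem~A]{gk}. This does not settle the $\ell_1$-norm, because sums of log-concave sequences need not be log-concave, and we do not use these results.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states the theorem and its consequences. Section~\ref{sec:exm} treats the Bernstein basis, and Section~\ref{sec:cncl} concludes. The proofs are collected in the appendix, where \ref{app:lem} and \ref{app:main} form the complete proof of the log-concavity theorem.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
We largely follow \cite{mg}. Thus $(k:l)=\{k,\dots,l\}$, the submatrix of $X$ with rows $\mathcal I$ and columns $\mathcal J$ is $X_{(\mathcal I,\mathcal J)}$, and $X^\dagger$ is the Moore--Penrose inverse. The unit vectors are $e_i$, the all-ones vector is $\mathbf 1_r$, and inequalities between vectors are entrywise. The orthogonal matrix $K_r\in\R^{r\times r}$ is defined by $K_re_i=(-1)^{i-1}e_{r+1-i}$.

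A non-negative sequence $a$ is \emph{log-concave} if $a(k)a(k+2)\le a(k+1)^2$ for all $k$. It is \emph{unimodal} if no strict decrease is followed later by a strict increase.

\subsection{Linear Time-Invariant Systems}
For $A\in\R^{m\times m}$ and $b\in\R^m\setminus\{0\}$, the \emph{extended controllability matrix} $\mathcal C(A,b)$ has the columns $A^{j-1}b$, $j\ge1$, and $\mathcal C^n(A,b)$ consists of the first $n$ of them. As soon as a column lies in the span of its predecessors, that span is $A$-invariant and contains all later columns. So if $\mathcal C(A,b)$ has rank $r$, its first $r$ columns are a basis of its image.

\subsection{Sign Consistency and Signed Coordinates}\label{sec:coord}
\begin{defn}
A matrix $V$, with finitely or infinitely many columns, is \emph{$r$-sign consistent} ($V\in\mathrm{SC}_r$) if its $r$-minors are all non-negative or all non-positive.
\end{defn}

Let $V$ have columns $v_1,v_2,\dots$, the first $r$ of which are a basis of its image. With $B:=V_{(:,(1:r))}$, define for $k\ge0$
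\begin{equation}\label{eq:defs}
W_k:=K_r^\transp B^\dagger v_{r+k},\qquad
g_i(k):=e_i^\transp W_k,\qquad
p(k):=\|B^\dagger v_{r+k}\|_{\ell_1}=\|W_k\|_{\ell_1}.
\end{equation}
Since $BK_rW_k=v_{r+k}$, the vector $W_k$ lists the coordinates of $v_{r+k}$ in the reversed basis with alternating signs:
\begin{equation}\label{eq:expand}
v_{r+k}=\sum_{i=1}^r g_i(k)f_i,\qquad f_i:=(-1)^{i-1}v_{r+1-i}.
\end{equation}
In particular, $W_0=e_1$ and $p(0)=1$. We use sign consistency only through the following two inequalities. They are elementary cases of Pe\~na's parametrization \cite{pena}, and we prove them directly.

\begin{lem}\label{lem:cramer}
If, in addition, $V\in\mathrm{SC}_r$, then
\[
W_k\ge0\qquad\text{and}\qquad g_1(k)\,W_{k+1}\ge g_1(k+1)\,W_k
\]
for all $k\ge0$ for which the columns involved exist.
\end{lem}

\section{Main results}\label{sec:main}
We first recall why the sequence $p$ matters for basis pursuit. We then state the log-concavity theorem and extend it to matrices with rescaled columns.

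\subsection{General Failure Condition}
\begin{thm}[{\cite[Theorem~1]{mg}}]\label{thm:fail}
Let the first $r$ columns of $V\in\R^{m\times n}$ be a basis of its image, and let $k\in(1:n-r)$ satisfy $p(k)<1$. Then every solution $u$ of \eqref{eq:bp} has $u_{r+k}=0$. In particular, \eqref{eq:bp} cannot recover a sparsest solution of $Vu=y$ that uses column $r+k$.
\end{thm}

This is derived in \cite{mg} from norm duality. The appendix uses instead the standard exchange argument behind the null space property \cite[Chapter~4]{foucart}.

\subsection{Tractability for System Matrices}
\begin{thm}\label{thm:main}
Let $V=\mathcal C(A,b)$ satisfy $\rk(V)=r$ and $V\in\mathrm{SC}_r$. Then for every $k\ge0$ there is a $\rho\ge0$ such that
\begin{equation}\label{eq:key}
W_{k+1}\ge\rho W_k\qquad\text{and}\qquad W_{k+2}\le\rho W_{k+1}.
\end{equation}
Consequently, $\{w^\transp W_k\}_{k\ge0}$ is log-concave for every $w\in\R^r_{\ge0}$. In particular, the sequences $g_i$, $i\in(1:r)$, and $p=\sum_{i=1}^r g_i$ are log-concave.
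\end{thm}

The last sentence, restricted to $k\ge1$, is \cite[Theorem~3]{mg}, under the same hypotheses. The following example shows the mechanism of the proof.

\begin{exm}
For $A=\diag(1,2,3)$ and $b=\mathbf 1_3$, we have $W_1=(6,11,6)^\transp$, $W_2=(25,60,36)^\transp$ and $W_3=(90,239,150)^\transp$. For $k=1$, the choice $\rho=25/6$ cancels the first entry, and
\[
W_2-\rho W_1=\tfrac16\,(0,85,66)^\transp,\qquad
W_3-\rho W_2=-\tfrac16\,(85,66,0)^\transp .
\]
The second difference is the first one, shifted and negated.
\end{exm}

Combining the two theorems gives the tractable failure guarantee of \cite{mg}.

\begin{cor}\label{cor:bisect}
Let $(A,b)$ be as in Theorem~\ref{thm:main} and $V=\mathcal C^n(A,b)$, $n>r$. Then $p$ is unimodal. If $p(k^\ast)<1$, then $p(k)<1$ for all $k\ge k^\ast$, and every solution $u$ of \eqref{eq:bp} has $u_j=0$ for all $j\ge r+k^\ast$. The smallest such $k^\ast$, if there is one, can therefore be found by bisection.
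\end{cor}

\subsection{Tractability Beyond System Matrices}
Rescaling the columns of $V$ leaves the supports of the sparsest solutions unchanged, but it alters \eqref{eq:bp}. The weights in Theorem~\ref{thm:main} allow us to treat this case as well.

\begin{cor}\label{cor:scale}
Let $(A,b)$ be as in Theorem~\ref{thm:main}, let $T\in\R^{m\times m}$ be invertible, and let $\gamma\in\R^n_{>0}$, $n>r$, be log-concave. Then the sequence $p$ associated with
\[
\bar V=T\,\mathcal C^n(A,b)\diag(\gamma)
\]
is log-concave, and the conclusions of Corollary~\ref{cor:bisect} hold for $\bar V$.
\end{cor}

\begin{rem}
A different extension is \cite[Theorem~4]{mg}. It states that $p$ is unimodal if $r=m$, $V\in\mathrm{SC}_m$, and the successive differences of every vector in the row space of $V$ change sign at most $m-1$ times. Lemma~\ref{lem:cramer} replaces Pe\~na's parametrization there too, and the sign count of \cite{mg} goes through unchanged. Indeed, since $W_k\ge0$,
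\[
\mathbf 1_m^\transp K_m^\transp B^{-1}V=\bigl((-1)^{m-1},\dots,-1,\,1,\,p(1),\,p(2),\dots\bigr).
\]
The first $m-1$ differences of this row alternate in sign, ending with a positive one if $m\ge2$. A strict decrease of $p$ followed by a strict increase would thus produce $m$ sign changes.
\end{rem}

\section{Example -- Bernstein Polynomials}\label{sec:exm}
Sampling the Bernstein basis of degree $n-1$ at nodes $0<t_1<\dots<t_m<1$, $m<n$, gives the matrix with entries
\[
\bar v_{ij}=\binom{n-1}{j-1}t_i^{\,j-1}(1-t_i)^{n-j}.
\]
For $n=11$, $m=4$ and $t_i=i/10$, it was observed in \cite[Example~6]{mg} that $p$ is unimodal although \cite[Theorem~4]{mg} does not apply. An explanation was left to future work.

Corollary~\ref{cor:scale} provides one. With $x_i:=t_i/(1-t_i)$,
\[
\bar V=\diag\bigl((1-t_i)^{n-1}\bigr)\;\mathcal C^n(\diag(x),\mathbf 1_m)\;\diag(\gamma),
\qquad \gamma_j=\binom{n-1}{j-1}.
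\]
It is classical that $\det(x_i^{k_j})_{i,j=1}^m>0$ whenever $0<x_1<\dots<x_m$ and $k_1<\dots<k_m$ \cite{karlin}. Hence $\mathcal C(\diag(x),\mathbf 1_m)$ has rank $m$ and lies in $\mathrm{SC}_m$. The vector $\gamma$ is log-concave because $\gamma_{j+1}/\gamma_j=(n-j)/j$ decreases. Therefore $p$ is log-concave and unimodal for every degree and every such choice of nodes.

\section{Conclusion}\label{sec:cncl}
The log-concavity theorem of Marmary and Grussler follows from the signs of two families of minors and the relation $Av_j=v_{j+1}$. The characteristic polynomial enters the action of $A$ only through the first signed coordinate, so cancelling that coordinate removes the need for spectral information. The resulting inequalities hold entrywise, which is why they extend to weighted norms and to the Bernstein basis.

\appendix
\section{Appendix}

\subsection{Proof to Lemma~\ref{lem:cramer}}\label{app:lem}
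\begin{proof}
Fix $r$ rows on which $B$ is invertible. Let $D(z_1,\dots,z_r)$ be the determinant of the vectors $z_1,\dots,z_r$ restricted to these rows, scaled so that $D(v_1,\dots,v_r)=1$. By sign consistency, $D(v_{j_1},\dots,v_{j_r})\ge0$ whenever $j_1\le\dots\le j_r$.

Let $i\in(1:r)$ and $j:=r+1-i$, and let a hat mark an omitted argument. Moving $v_j$ to the last place takes $i-1$ transpositions, so $D(v_1,\dots,\widehat{v_j},\dots,v_r,f_i)=1$. Substituting \eqref{eq:expand} and dropping the terms with a repeated column, we obtain
\[
0\le D(v_1,\dots,\widehat{v_j},\dots,v_r,v_{r+k})=g_i(k).
\]
For $i\ge2$, since $f_1=v_r$, the same substitution in the last two arguments gives
\[
0\le D(v_1,\dots,\widehat{v_j},\dots,v_{r-1},v_{r+k},v_{r+k+1})
=g_1(k)g_i(k+1)-g_1(k+1)g_i(k).
\]
For $i=1$, the last expression is zero.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:fail}}
\begin{proof}
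Let $Vu=y$ and $c:=u_{r+k}\ne0$. Set this entry to zero and add $cB^\dagger v_{r+k}$ to the first $r$ entries. The new vector is feasible because $BB^\dagger v_{r+k}=v_{r+k}$. Its $\ell_1$-norm is at most $\|u\|_{\ell_1}-|c|+|c|\,p(k)<\|u\|_{\ell_1}$.
\end{proof}

\subsection{Proof to Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Since $Av_j=v_{j+1}$, we have $Af_i=-f_{i-1}$ for $i\in(2:r)$. In the basis $f_1,\dots,f_r$, this implies:
\begin{equation}\label{eq:flip}
\text{if $z$ has coordinates $\ge0$ and the first is $0$, then $Az$ has coordinates $\le0$.}
\end{equation}
Fix $k\ge0$, and recall from Lemma~\ref{lem:cramer} that all $W_l$ are non-negative.

If $g_1(k)>0$, put $\rho:=g_1(k+1)/g_1(k)$ and $z:=v_{r+k+1}-\rho v_{r+k}$. The coordinate vector $W_{k+1}-\rho W_k$ of $z$ has first entry zero, and it is non-negative by Lemma~\ref{lem:cramer}. By \eqref{eq:flip}, the coordinate vector $W_{k+2}-\rho W_{k+1}$ of $Az$ is non-positive. This is \eqref{eq:key}.

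If $g_1(k)=0$, then \eqref{eq:flip} with $z=v_{r+k}$ gives $W_{k+1}\le0$. Hence $v_{r+k+1}=0$, so $v_{r+k+2}=0$ as well, and \eqref{eq:key} holds with $\rho=0$.

Finally, let $w\ge0$ and $a(l):=w^\transp W_l\ge0$. By \eqref{eq:key},
\[
a(k)\,a(k+2)\le\rho\,a(k)\,a(k+1)\le a(k+1)^2 .
\]
The choices $w=e_i$ and $w=\mathbf 1_r$ give $g_i$ and $p$, respectively.
\end{proof}

\subsection{Proof to Corollary~\ref{cor:bisect}}
\begin{proof}
If $p(k)=0$, then $v_{r+k}$ and all later columns vanish. Thus $p$ is positive on an initial interval and zero beyond it. On that interval, the ratios $p(k+1)/p(k)$ are non-increasing by Theorem~\ref{thm:main}, so $p$ is unimodal. If $p(k^\ast)<1=p(0)$, a strict decrease has occurred by index $k^\ast$. Hence $p(k)\le p(k^\ast)<1$ for all $k\ge k^\ast$, and Theorem~\ref{thm:fail} applies to each such $k$.
\end{proof}

\subsection{Proof to Corollary~\ref{cor:scale}}
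\begin{proof}
Let $v_j$, $W_k$ and $g_i$ refer to $\mathcal C(A,b)$. The columns of $\bar V$ are $\bar v_j=\gamma_jTv_j$, so the first $r$ of them are a basis of its image, and \eqref{eq:expand} gives
\[
\bar v_{r+k}=\gamma_{r+k}\sum_{i=1}^r(-1)^{i-1}\frac{g_i(k)}{\gamma_{r+1-i}}\,\bar v_{r+1-i}.
\]
The sequence $p$ of $\bar V$ is therefore $\gamma_{r+k}\,w^\transp W_k$ with $w_i:=1/\gamma_{r+1-i}>0$. By Theorem~\ref{thm:main}, it is a product of two log-concave sequences and thus log-concave. It starts at $1$ and remains zero once it vanishes, so the proof of Corollary~\ref{cor:bisect} applies.
\end{proof}

\end{document}
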